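\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\def\I{\mathbb{1}}
\def\one{\mathbf{1}}
\def\ve{\varepsilon}
\def\opt{\mathrm{opt}}
\def\poly{\mathrm{poly}}
\def\polylog{\mathrm{polylog}}
\def\G{\mathcal{G}}
\def\Hard{\mathcal{H}}

\title{Linear Programming Approximations of\\ Positive Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive linear programs are the positive semidefinite programs whose matrices commute. We ask what is lost when a positive semidefinite program on $n\times n$ matrices is replaced by a positive linear program of polynomial size, with auxiliary variables allowed. The worst-case loss is a factor of $\sqrt n$, up to logarithmic factors. The lower bound is unconditional, uses explicit rank-one matrices, and extends to mixed packing and covering programs solved to accuracy $1/\polylog(n)$. The loss remains $n^{1/2-\delta}$, for every $\delta>0$, when the semidefinite program has only $\poly(n)$ constraints. General linear programs do polynomially better: every positive semidefinite program is approximated within $(4n)^{1/3}$ by a linear program with linearly many inequalities. We show that they too, at polynomial size, must lose a factor of $n^{1/5}/\polylog(n)$.
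\end{abstract}

\section{Introduction}

Luby and Nisan~\cite{LN93} approximated positive linear programs in polylogarithmic parallel time, and Young~\cite{Young01} did the same for mixed packing and covering programs. Jain and Yao~\cite{JY11} extended the first result to positive semidefinite programs, and faster algorithms followed~\cite{PTZ16,ALO16}. Jain and Yao observe that the linear case is the one in which all the matrices commute, and most of their analysis deals with the failure of commutativity. This raises the question of whether one could have removed the non-commutativity from the program instead. One would pass to a larger family of commuting matrices, perhaps with new variables, and then run a linear programming solver. In this work we determine how much such a replacement loses.

Let $A_1,\dots,A_m$ be non-zero $n\times n$ positive semidefinite matrices and let $b\in\mathbb R^m$ be non-negative. As in~\cite{JY11}, we normalize the cost matrix to the identity $\I$.
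\begin{center}
\begin{minipage}[t]{2.6in}
\centerline{\underline{Primal problem}}\vspace{-6mm}
\begin{align*}
\text{minimize:}\quad & \tr X\\
\text{subject to:}\quad & \forall i\in[m]: \tr A_iX\ge b_i,\\
& X\ge0.
\end{align*}
\end{minipage}\hspace{10mm}
\begin{minipage}[t]{2.6in}
\centerline{\underline{Dual problem}}\vspace{-6mm}
\begin{align*}
\text{maximize:}\quad & b\cdot y\\
\text{subject to:}\quad & \textstyle\sum_i y_iA_i\le\I,\\
& y\ge0.
\end{align*}
\end{minipage}
\end{center}
Let $K$ be the dual feasible set and $\opt(b)$ the optimum. We use the model of extended formulations~\cite{Yannakakis91,BFPS15}. The linear program may depend arbitrarily on $A_1,\dots,A_m$, and $b$ enters linearly through its objective.
\begin{itemize}
\item A \emph{linear formulation} of ratio $\rho$ is a polyhedron $Z$ and a matrix $B$ such that
\[
\opt(b)\le\max_{z\in Z}\,b\cdot Bz\le\rho\cdot\opt(b)\qquad\text{for all }b\ge0 .
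\]
\item It is a \emph{positive formulation} if $Z=\{z\ge0: Pz\le\one\}$ and the entries of $B,P$ are non-negative. Here $\one$ is the all-ones vector. These are the programs solved in~\cite{LN93}. Replacing the $A_i$ by commuting matrices is the case where $B$ is the identity.
\item A \emph{mixed formulation} of ratio $\rho$ and tolerance $\ve\in(0,1]$ consists of matrices $B,P,C$ with non-negative entries. With $Z_\ve=\{z\ge0: Pz\le(1+\ve)\one,\ Cz\ge\one\}$, we require
\[
\opt(b)\le\max_{z\in Z_0}\,b\cdot Bz\qquad\text{and}\qquad\max_{z\in Z_\ve}\,b\cdot Bz\le\rho\cdot\opt(b)\qquad\text{for all }b\ge0 .
\]
The tolerance reflects that Young's algorithm, whose time is polynomial in $1/\ve$, returns a point of $Z_\ve$. A positive formulation of ratio $\rho$ is a mixed one of ratio $2\rho$ and tolerance $1$.
\end{itemize}
The \emph{size} of a formulation is its number of inequalities, including non-negativity constraints.

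A short argument gives a positive formulation of size $2m+1$ and ratio $\sqrt n$. Our main result (Theorem~\ref{thm:mixed}) is that this is optimal up to logarithmic factors. For every constant $c$ there are programs with $m\ge n$ for which mixed formulations of size $m^c$ have ratio $\Omega(\sqrt{\ve n}/\ln^{5/2}n)$. The ratio is still $\ve n^{1/2-\delta}$ for programs with $m=\poly(n)$, so the loss is polynomial in the length of the input. Quasi-polynomial size, which would be enough for polylogarithmic parallel time, still loses a factor $\ve\, m^{\Omega(1/(\ln\ln m)^2)}$.

The exponent $1/2$ is not the answer for general linear programs. Every positive semidefinite program has a linear formulation of size $O(mn^2)$ and ratio $(4n)^{1/3}$ (Theorem~\ref{thm:upper}). So cancellations in the linear program gain a polynomial factor, although the set being approximated is closed downwards. In the other direction, linear formulations of size $m^c$ can be forced to have ratio $n^{1/5}/\polylog(n)$ (Theorem~\ref{thm:linear}). For linear formulations we do not determine the exponent, which lies in $[1/5,1/3]$, and our lower bound takes $m$ at least quasi-polynomial in $n$.

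Braun, Fiorini, Pokutta and Steurer~\cite{BFPS15} found spectrahedra that no small linear program approximates within a polynomial factor, and Braverman and Moitra~\cite{BM13} improved the factor. Those spectrahedra are not of the form $K$, and the objectives have coefficients of both signs. The lower bounds for Max-Cut~\cite{CLRS16,KMR17} separate linear programs from a semidefinite program whose constraints $X_{ii}=1$ are also outside the positive form. See~\cite{BI26} for recent lower bounds on formulations. The work closest to ours is that of Fawzi~\cite{Fawzi21}, who proved lower bounds $\exp(n^{\Omega(1)})$ for polytopes approximating the set of density matrices. There the test matrices range over a continuum. Here they must be non-negative combinations of $A_1,\dots,A_m$, and the linear program is large enough to treat every $A_i$ separately. We know of no earlier bounds on the ratio for positive semidefinite programs.

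Our hard programs consist of projectors $a_ia_i^T$ onto sign vectors with bounded independence. A random set of $n$ of these vectors is almost dual feasible. Every unit vector $v$ gives a valid inequality $\sum_iy_i\langle a_i,v\rangle^2\le1$, which the formulation has to prove, up to the factor $\rho$, using dual multipliers. We take $v$ random and tilt its distribution so that one term $\langle a_i,v\rangle^2$ becomes about $k$ times larger. Hypercontractivity shows that for $k$ nearly as large as $\sqrt n$, the tilt hardly changes the average multipliers. In a mixed formulation each column can help with only a few of the sampled vectors. We can therefore use a different tilt for each column, and the gains add up to a ratio of about $k$. For linear formulations we combine the tilts into one signed density.

The use of hypercontractivity here is inspired by~\cite{GKKRW07,KR11,Fawzi21}. Testing a non-negative factorization against a signed density is the method of~\cite{CLRS16}, and comparing a null distribution with one that has a single planted event goes back to the disjointness arguments used in~\cite{BFPS15,BM13}.

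Section~\ref{sec:constructions} describes the formulations and the hard programs, and Section~\ref{sec:analysis} analyses them. Two calculations are left to the Appendix.

\section{Constructions}\label{sec:constructions}

Write $S(y)=\sum_iy_iA_i$, and let $\norm{\cdot}$ and $\norm{\cdot}_F$ be the operator and Frobenius norms. Our second formulation uses the following result of Ben-Tal and Nemirovski.

\begin{fact}[\cite{BN01}]\label{fact:bn}
For every $N$ there is a set $\mathcal E\subseteq\mathbb R^N$ which contains the Euclidean unit ball, lies in the ball of radius $2$, and is a linear image of a polyhedron with $O(N)$ inequalities.
\end{fact}

We apply this to the space of $n\times n$ matrices with the Frobenius norm. The two formulations are given in Figure~\ref{fig:upper} and the hard programs in Figure~\ref{fig:hard}.

\begin{figure}[!ht]
\noindent\hrulefill

\small
Both formulations maximize $b\cdot y$ subject to $y\ge0$, $\tr S(y)\le n$, and one further constraint for each $i\in[m]$.
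\begin{enumerate}
\item Positive formulation: \quad $\sum_j y_j\tr(A_iA_j)\le\tr A_i$.
\item Linear formulation: \quad $S(y)A_i^{1/2}\in\sqrt{\tr A_i}\cdot\mathcal E$.
\end{enumerate}
\noindent\hrulefill
\caption{Two formulations}\label{fig:upper}
\end{figure}

\begin{figure}[!ht]
\noindent\hrulefill

\small
\noindent{\bf Parameters:} A power of two $d$, and integers $8\le t\le d$ and $h\ge1$.

\noindent{\bf Output:} A program with $n=d^h$ and $m=n^t$.
\begin{enumerate}
\item Fix a non-zero $\mathbb F_2$-linear map $\tau:\mathbb F_d\to\mathbb F_2$. For each polynomial $\phi$ over $\mathbb F_d$ of degree less than $t$, form the vector $\big((-1)^{\tau(\phi(\xi))}\big)_{\xi\in\mathbb F_d}$. Let $\G$ be the list of these $d^t$ vectors, with repetitions kept.
\item For each index $i=(g^1,\dots,g^h)\in\G^h$, let $a_i=(g^1\otimes\dots\otimes g^h)/\sqrt n$ and $A_i=a_ia_i^T$.
\end{enumerate}
\noindent\hrulefill
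\caption{The program $\Hard(d,t,h)$}\label{fig:hard}
\end{figure}

Any $t$ coordinates of a uniformly random member of $\G$ are independent uniform signs. In particular the $a_i$ are unit vectors with $\E_iA_i=\I/n$.

We need some notation for the objectives on which a formulation will be tested. For $x=(x^1,\dots,x^h)$ with each $x^s\in\{\pm1\}^d$, let
\[
v_x=(x^1\otimes\dots\otimes x^h)/\sqrt n,\qquad b_i(x)=\langle a_i,v_x\rangle^2 .
\]
Since $b(x)\cdot y=v_x^TS(y)v_x$ and $\one\cdot y=\tr S(y)$, we have
\begin{equation}\label{eq:opt}
\opt(b(x))\le1\qquad\text{and}\qquad\opt(\one)\le n .
\end{equation}
Let $k$ be a positive integer with $4k\le t$. For $g,x\in\{\pm1\}^d$, define the \emph{tilt}
\[
\chi_g(x)=\frac{\langle g,x\rangle^{2k}}{\E_{x'}\langle g,x'\rangle^{2k}} .
\]
It is a probability density for the uniform measure on the cube. For a function $f$ on $\{\pm1\}^{dh}$, let
\[
Tf(g^1,\dots,g^h)=\E_x\Big[f(x)\prod_{s=1}^h\chi_{g^s}(x^s)\Big].
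\]
We write $Tf(i)$ for its value at an index $i\in\G^h$. The mean $\E f$ and the norms $\norm f_p$ refer to the uniform measure on the cube. For a non-negative vector $w$, $|w|$ is the sum of its entries. For a real number $a$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

\section{Analysis}\label{sec:analysis}

\subsection{Upper bounds}

Both formulations work because the constraint for $A_i$ can be multiplied by $y_i\ge0$ and summed over $i$. This produces one more power of $S(y)$.

\begin{theorem}\label{thm:upper}
Every positive semidefinite program has a positive formulation of size $2m+1$ and ratio $\sqrt n$, and a linear formulation of size $O(mn^2)$ and ratio $(4n)^{1/3}$.
\end{theorem}
\begin{proof}
We use Figure~\ref{fig:upper}. The sizes are as stated, and the coefficients $\tr(A_iA_j)$ are non-negative. Write $S=S(y)$. If $y\in K$ then $S^2\le S\le\I$. Hence $\tr S\le n$ and $\|SA_i^{1/2}\|_F^2=\tr A_iS^2\le\tr A_iS\le\tr A_i$, so $y$ is feasible for both formulations.

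If $y$ is feasible for the first formulation, then
\[
\norm S^2\le\tr S^2=\sum_iy_i\tr A_iS\le\sum_iy_i\tr A_i\le n ,
\]
so $y/\sqrt n\in K$. If $y$ is feasible for the second, then
\[
\norm S^3\le\tr S^3=\sum_iy_i\|SA_i^{1/2}\|_F^2\le4\sum_iy_i\tr A_i\le4n ,
\]
so $y/(4n)^{1/3}\in K$.
\end{proof}

\subsection{Positive and mixed formulations}

From here on the program is $\Hard(d,t,h)$. We use the hypercontractive inequality and the matrix Chernoff bound.

\begin{fact}[{\cite[Chapter 9]{ODonnell14}}]\label{fact:hyper}
Let $f$ be a real function on a Boolean cube, with Fourier coefficients $\hat f(U)$. For $p\ge2$ and $0<\sigma\le1$,
\[
\norm f_p^2\le\sum_U(p-1)^{|U|}\hat f(U)^2\qquad\text{and}\qquad\sum_U\sigma^{|U|}\hat f(U)^2\le\norm f_{1+\sigma}^2 .
\]
\end{fact}

\begin{fact}[\cite{Tropp12}]\label{fact:chernoff}
Let $M$ be a sum of independent $n\times n$ positive semidefinite matrices of norm at most $1$, with $\E M=\I$. Then $\Pr[\norm M\ge\Lambda]\le n(e/\Lambda)^\Lambda$ for $\Lambda\ge e$. In particular $\Pr[\norm M\ge8\ln n]\le n^{-7}$ for $n\ge3$.
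\end{fact}

We begin by noting that a formulation covers every dual feasible point.

\begin{claim}\label{claim:lift}
In a linear formulation, for every $y\in K$ there is $z\in Z$ with $Bz\ge y$. The same holds in a mixed formulation with $Z=Z_0$.
\end{claim}
\begin{proof}
Otherwise some $b$ strictly separates $y$ from the polyhedron $BZ-\mathbb R^m_+$. This $b$ is non-negative and $\opt(b)\ge b\cdot y>\max_{z\in Z}b\cdot Bz$, which is a contradiction.
\end{proof}

The next lemma says that the tilt has a large effect in the direction $g$, although its Fourier coefficients are small. It is proved in Appendix~\ref{sec:deferred}.

\begin{lemma}\label{lem:tilt}
We have $\E_x\chi_g(x)\langle g,x\rangle^2\ge kd/4$. Moreover $\chi_g(x)=\sum_U\mu_{|U|}\prod_{\xi\in U}g_\xi x_\xi$, where $\mu_0=1$, $0\le\mu_j\le(4k/d)^{j/2}$, and $\mu_j=0$ if $j$ is odd or $j>2k$.
\end{lemma}

Multiplying over the $h$ blocks, we get for every index $i$,
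\begin{equation}\label{eq:gain}
Tb_i(i)\ge\frac{(k/4)^h}{n}.
\end{equation}
In contrast, a function that is chosen before $i$ is little affected by the tilt.

\begin{lemma}\label{lem:smooth}
Let $p\ge2$ be even with $2kp\le t$, and let $4k(p-1)/d\le\sigma\le1$. For every $f$ and a uniformly random index $i$,
\[
\big(\E_i|Tf(i)-\E f|^p\big)^{1/p}\le\frac{4k(p-1)}{d\sigma}\,\norm f_{1+\sigma}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tilt}, $T$ multiplies $\hat f(U)$ by a number in $[0,(4k/d)^{|U|/2}]$. This number is $1$ for $U=\emptyset$. It is $0$ if $|U|=1$ or if $U$ has more than $2k$ elements in some block. Hence $(Tf-\E f)^p$ has degree at most $t$ in each block, and it has the same mean on $\G^h$ as on the cube. By Fact~\ref{fact:hyper},
\[
\norm{Tf-\E f}_p^2\le\sum_{|U|\ge2}\Big(\frac{4k(p-1)}{d}\Big)^{|U|}\hat f(U)^2\le\Big(\frac{4k(p-1)}{d\sigma}\Big)^2\norm f_{1+\sigma}^2 . \qedhere
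\]
\end{proof}

We next show that the columns of a small formulation cannot cover a random set of indices much more cheaply than one index at a time.

\begin{lemma}\label{lem:columns}
Consider a mixed formulation of size at most $R$ and ratio $\rho\le n^2/(16\ln n)$. Let $\ell=\lceil2\ln(4R)/\ln m\rceil$, and let $i_1,\dots,i_n$ be independent uniform indices. With probability at least $2/3$, there is $z\in Z_0$ such that
\[
\sum_qz_q\max_{l\in[n]}B_{i_lq}\ge\frac{n}{16\,\ell\ln n},
\]
where $q$ ranges over the columns of $B$.
\end{lemma}
\begin{proof}
Let $B_q$ be column $q$. Call $i$ \emph{heavy} for $q$ if $B_{iq}>|B_q|/n^3$. A column has at most $n^3$ heavy indices. As $m\ge n^8$, the probability that $\ell$ or more of the samples are heavy for a given column is at most
\[
\binom n\ell\Big(\frac{n^3}m\Big)^\ell\le m^{-\ell/2}\le\frac1{4R}.
\]
There are at most $R$ columns. So with probability at least $3/4$, every $q$ satisfies
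\begin{equation}\label{eq:column}
\sum_lB_{i_lq}\le\ell\max_lB_{i_lq}+|B_q|/n^2 .
\end{equation}
Let $y_i$ be the number of times $i$ is sampled, divided by $8\ln n$. By Fact~\ref{fact:chernoff}, $y\in K$ except with probability $n^{-7}$. Suppose both events hold, and take $z\in Z_0$ with $Bz\ge y$ from Claim~\ref{claim:lift}. By~\eqref{eq:opt}, $\sum_qz_q|B_q|=\one\cdot Bz\le\rho n$. Multiplying~\eqref{eq:column} by $z_q$ and summing,
\[
\frac n{8\ln n}\le\sum_l(Bz)_{i_l}\le\ell\sum_qz_q\max_lB_{i_lq}+\frac\rho n .
\]
The last term is at most $n/(16\ln n)$.
\end{proof}

The dual multipliers give an upper bound on the same sum. Comparing the two bounds gives the ratio.

\begin{lemma}\label{lem:ratio}
Let $p\ge2$ be even with $2kp\le t$, and let $4kp/d\le\sigma\le1$. A mixed formulation of size at most $R$ and tolerance $\ve$ has ratio
\[
\rho\ge\frac{(k/4)^h}{16\,\ell\ln n\cdot(1+8\Delta/\ve)},\qquad\text{where }\ \Delta=\frac{4kp}{d\sigma}\,n^{1/p}R^\sigma
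\]
and $\ell$ is as in Lemma~\ref{lem:columns}.
\end{lemma}
\begin{proof}
Since $(k/4)^h\le n$, we may assume $\rho\le n^2/(16\ln n)$. By~\eqref{eq:opt} and linear programming duality for $Z_\ve$, for each $x$ there are non-negative vectors $w(x),w'(x)$ with
\begin{equation}\label{eq:dual}
B^Tb(x)\le P^Tw(x)-C^Tw'(x),\qquad(1+\ve)|w(x)|-|w'(x)|\le\rho .
\end{equation}
Taking the inner product of the first inequality with a point of $Z_0$ gives $|w'(x)|\le|w(x)|$. The second inequality then gives
\begin{equation}\label{eq:mass}
|w(x)|-|w'(x)|\le\rho,\qquad|w(x)|+|w'(x)|\le2\rho/\ve .
\end{equation}

Let $f_1,f_2,\dots$ be the coordinates of $w$ and $w'$, viewed as functions of $x$. There are at most $R$ of them. By H\"older's inequality and~\eqref{eq:mass},
\[
\sum_j\norm{f_j}_{1+\sigma}\le R^{\sigma}\Big(\E_x\sum_jf_j(x)^{1+\sigma}\Big)^{1/(1+\sigma)}\le R^\sigma\cdot\frac{2\rho}\ve .
\]
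Sample $i_1,\dots,i_n$ and put $\Gamma=\sum_j\max_l|Tf_j(i_l)-\E f_j|$. The expected maximum of $n$ copies of a non-negative random variable is at most $n^{1/p}$ times its $L^p$ norm. Hence Lemma~\ref{lem:smooth} gives $\E\Gamma\le2\rho\Delta/\ve$. By Markov's inequality, we can fix a sample for which $\Gamma\le8\rho\Delta/\ve$ and the point $z$ of Lemma~\ref{lem:columns} exists.

Define the non-negative vectors $u=\max_lTw(i_l)$ and $u'=\min_lTw'(i_l)$, where all operations act on each coordinate separately. By~\eqref{eq:mass}, $|u|-|u'|\le\rho+\Gamma$. Fix a column $q$ and a sample $i_l$. Coordinate $q$ of $B^Tb(x)$ is at least $B_{i_lq}\,b_{i_l}(x)$. Average coordinate $q$ of the first inequality in~\eqref{eq:dual} against the tilt of $i_l$. By~\eqref{eq:gain},
\[
\frac{(k/4)^h}n\,B_{i_lq}\le\big(P^T\,Tw(i_l)-C^T\,Tw'(i_l)\big)_q\le(P^Tu-C^Tu')_q .
\]
The right side does not depend on $l$. Maximize over $l$, multiply by $z_q$ and sum over $q$. Since $Pz\le\one$ and $Cz\ge\one$,
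\[
\frac{(k/4)^h}{16\,\ell\ln n}\le u\cdot Pz-u'\cdot Cz\le|u|-|u'|\le\rho\,(1+8\Delta/\ve). \qedhere
\]
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:mixed}
Fix $c\ge1$ and $0<\delta<1/2$. In each case below, for infinitely many $n$ and every $\ve\in(0,1]$, there is a positive semidefinite program with $m\ge n$ rank-one matrices whose mixed formulations of tolerance $\ve$ satisfy the stated bound. The implied constants depend only on $c$ and $\delta$.
\begin{enumerate}
\item Size at most $m^c$ forces ratio $\Omega(\sqrt{\ve n}/\ln^{5/2}n)$.
\item We have $m=n^{O(1)}$, and size at most $m^c$ forces ratio at least $\ve\, n^{1/2-\delta}$.
\item Size at most $\exp(\ln^cm)$ forces ratio at least $\ve\, m^{\Omega(1/(\ln\ln m)^2)}$.
\end{enumerate}
For positive formulations, the bounds hold with $\ve=1$, up to a factor of $2$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:ratio} with $t=2kp$. In the first two parts $R=m^c$, so $\ell\le2c+2$.

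1. Let $h=1$, let $n=d$ be large, and take
\[
p=2\lceil\ln n\rceil,\qquad k=\Big\lfloor\sqrt{\frac{\ve n}{8cp^2\ln n}}\Big\rfloor,\qquad\sigma=\frac1{c\ln m}.
\]
If $k=0$, the bound follows for any program from $\rho\ge1$. Otherwise $8\le t\le\sqrt n$, and $4kp/(d\sigma)=8ck^2p^2\ln n/n\le\ve$. Also $n^{1/p}R^\sigma\le e^{3/2}$. Hence $\Delta\le5\ve$ and $\rho=\Omega(k/\ln n)$.

2. Take $p=2\lceil1/\delta\rceil$, $k=\lfloor d^{1/2-\delta/8}\rfloor$ and $\sigma=4kp/d$. Fix $d$ so large that
\[
8\le t\le d,\qquad\sigma\le1,\qquad k/4\ge d^{1/2-\delta/4},\qquad ct\sigma=8ck^2p^2/d\le\delta/8 .
\]
Now let $h$ grow. Then $t$ is a constant and $m=n^t$. We have $1\le\Delta=n^{1/p+ct\sigma}\le n^{5\delta/8}$. So $\rho=\Omega(\ve n^{1/2-7\delta/8}/\ln n)$, which exceeds $\ve n^{1/2-\delta}$ for large $h$.

3. Let $h$ be large and let $d$ be the least power of two above $h^{c+1}$. Take $k=16$, $p=2\lceil\ln d\rceil$, $\sigma=4kp/d$ and $R=\exp(\ln^cm)$. Then $\ln m=\Theta(h\ln^2h)$, so $\sigma\ln R\to0$ and $1\le\Delta\le2e^{h/2}$. Also $\ell\ln n\le\poly(h)$. Therefore $\rho\ge\ve\,4^he^{-h/2}/\poly(h)\ge\ve\,2^h$, and $h=\Omega(\ln m/(\ln\ln m)^2)$.
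\end{proof}

By part 1, the ratio $O(n^{1/3})$ of Theorem~\ref{thm:upper} cannot be reached by mixed formulations of polynomial size unless their tolerance is at most $n^{-1/3}\,\polylog(n)$.

\subsection{Linear formulations}

In a linear formulation the multipliers need not satisfy~\eqref{eq:mass}, so we must use the same averaging for all columns. Throughout this subsection $r$ is a real parameter and
\begin{equation}\label{eq:params}
t=8k,\qquad r\ge k\ge\max(8,\ln d),\qquad1000\,k^4r\le d,\qquad h\le d .
\end{equation}
Let $J=(g_1,\dots,g_d)$ consist of independent uniform members of $\G$. Define
\[
M_J=\frac1d\sum_{l=1}^dg_lg_l^T,\qquad\nu_J(x)=1+\frac k{2r}\sum_{l=1}^d\big(\chi_{g_l}(x)-1\big)\qquad(x\in\{\pm1\}^d).
\]
The function $\nu_J$ is our signed density. The tilt $\chi_g(x)$ is non-negative, and it has mean $1$ both over $x$ and over $g\in\G$. Hence
\begin{equation}\label{eq:nu}
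\E_x\nu_J(x)=1,\qquad\nu_J(x)\ge-d,\qquad\E_x|\nu_J(x)|\le2d,\qquad\E_J|\nu_J(x)|\le2d .
\end{equation}
Call $J$ \emph{good} if
\[
\norm{M_J}\le8\ln d\qquad\text{and}\qquad\E_x\Big[\nu_J(x)\,\frac{x^TM_Jx}d\Big]\ge\frac{k^2}{32r}.
\]
For our parameters the second quantity will be much larger than $\norm{M_J}$, which no true density could achieve. The following claim is proved in Appendix~\ref{sec:deferred}.

\begin{claim}\label{claim:good}
The sample $J$ is good with probability at least $1-65/d^2$.
\end{claim}

The key lemma says that a fixed non-negative function is very unlikely to detect that $\nu_J$ takes negative values. The failure probability will be taken below $1/m^c$. So the proof has to allow for samples containing vectors that the function singles out, and it does so using the non-negativity of the tilt.

\begin{lemma}\label{lem:key}
For every $f:\{\pm1\}^d\to[0,1]$, we have $\E_J\big[(\E_x\nu_Jf)_-\big]\le de^{-r}$.
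\end{lemma}
\begin{proof}
By~\eqref{eq:nu}, $\E_x\nu_Jf\ge-d\E f\ge-d$. So we may assume $\E f\ge e^{-r}$, and it suffices to show that $\Pr[\E_x\nu_Jf<0]\le e^{-r}$. Note that
\begin{equation}\label{eq:fnorm}
\norm f_{1+1/r}\le(\E f)^{r/(r+1)}\le e\,\E f .
\end{equation}
Use $T$ with one block, and put $u=Tf/\E f-1$ and $\zeta=4kr/d$. Then $u\ge-1$. For a uniform $g\in\G$ we have $\E_gu=0$. Lemma~\ref{lem:smooth} with $p=2$ and $\sigma=1/r$ gives $\E_gu^2\le e^2\zeta^2$.

We first bound the lower tail of $u$. Write $u=u_2+u_4+\dots+u_{2k}$, with $u_j$ homogeneous of degree $j$. By Lemma~\ref{lem:tilt}, Fact~\ref{fact:hyper} and~\eqref{eq:fnorm}, $\norm{u_j}_2\le e\,\zeta^{j/2}$. Let $p_j=2\lceil2k/j\rceil$, so that $4k\le jp_j\le8k=t$ and $p_j\le4k$. The moment of order $p_j$ of $u_j$ is then the same on $\G$ as on the cube. By Fact~\ref{fact:hyper}, $\norm{u_j}_{p_j}\le e(4k\zeta)^{j/2}$. Markov's inequality gives
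\[
\Pr_g\big[|u_j|>2^{-j/2}/k\big]\le\big(ek\,(8k\zeta)^{j/2}\big)^{p_j}\le(8ek^2\zeta)^{jp_j/2}\le e^{-4k},
\]
because $8ek^2\zeta=32ek^3r/d\le e^{-2}$ by~\eqref{eq:params}. Summing over the $k$ values of $j$, we get $\Pr_g[u<-1/k]\le ke^{-4k}$.

For $a\ge-1$ we have $e^{-a}\le1-a+a^2$, and the right side is positive for all real $a$. Also $e^{-ku}\le e^k$ always. Therefore
\[
\E_ge^{-ku}\le1+e^2k^2\zeta^2+ke^{-3k}.
\]
By independence and~\eqref{eq:params},
\[
\E_J\exp\Big(-k\sum_lu(g_l)\Big)\le\exp\Big(\frac{16e^2k^4r^2}d+dke^{-3k}\Big)\le e^{r/8+1}\le e^r .
\]
Finally, $\E_x\nu_Jf=\big(1+\frac k{2r}\sum_lu(g_l)\big)\E f$. This is negative only if $-k\sum_lu(g_l)>2r$, which has probability at most $e^{-r}$.
\end{proof}

The lemma extends to $h$ blocks by treating them in turn. Let $J_1,\dots,J_h$ be independent samples and let $\nu(x)=\prod_s\nu_{J_s}(x^s)$.

\begin{lemma}\label{lem:blocks}
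For every $f:\{\pm1\}^{dh}\to[0,1]$, we have $\E_{J_1,\dots,J_h}\big[(\E_x\nu f)_-\big]\le h(2d)^he^{-r}$.
\end{lemma}
\begin{proof}
For a real function $F$ on $\{\pm1\}^d$ we have $(\E_x\nu_JF)_-\le(\E_x\nu_JF_+)_-+\E_x|\nu_J|F_-$. So Lemma~\ref{lem:key} and~\eqref{eq:nu} give
\begin{equation}\label{eq:step}
\E_J\big[(\E_x\nu_JF)_-\big]\le de^{-r}\norm F_\infty+2d\,\E F_- .
\end{equation}
Let $F_s$ be the function of $x^{s+1},\dots,x^h$ obtained by averaging $f$ against $\nu_{J_1},\dots,\nu_{J_s}$ in the first $s$ blocks. By~\eqref{eq:nu}, $\norm{F_s}_\infty\le(2d)^s$. Let $\eta_s$ be the mean of $(F_s)_-$ over $J_1,\dots,J_s$ and the remaining blocks. Then $\eta_0=0$. Since $F_{s-1}$ does not depend on $J_s$, applying~\eqref{eq:step} in block $s$ gives $\eta_s\le(2d)^se^{-r}+2d\,\eta_{s-1}$. Hence $\eta_s\le s(2d)^se^{-r}$.
\end{proof}

We can now prove the lower bound for linear formulations.

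\begin{theorem}\label{thm:linear}
Fix $c\ge1$ and $0<\delta<1/5$. In each case below, for infinitely many $n$ there is a positive semidefinite program with $m\ge n$ rank-one matrices whose linear formulations of size at most $m^c$ satisfy the stated bound.
\begin{enumerate}
\item The ratio is $\Omega(n^{1/5}/\ln^{11/5}n)$, where the constant depends only on $c$.
\item We have $m\le\exp(\ln^{2/\delta}n)$, and the ratio is at least $n^{1/5-\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d$ be large. Take $h=1$ for the first part and $h=\lfloor d^{\delta/2}\rfloor$ for the second. Put
\[
k=\Big\lfloor\Big(\frac d{8000(c+1)h\ln d}\Big)^{1/5}\Big\rfloor,\qquad t=8k,\qquad r=(c+1)\ln m=8(c+1)kh\ln d .
\]
Then~\eqref{eq:params} holds. Consider a linear formulation of size $R\le m^c$ and ratio $\rho$.

We first apply the factorization argument of Yannakakis~\cite{Yannakakis91}. For each $y\in K$ fix $z(y)\in Z$ with $Bz(y)\ge y$, using Claim~\ref{claim:lift}. By~\eqref{eq:opt}, the affine function $\rho-b(x)\cdot Bz$ is non-negative on $Z$. By Farkas' lemma, on $Z$ it is a non-negative combination of the constant $1$ and the $R$ slacks of $Z$, with coefficients depending only on $x$. Evaluate this at $z(y)$ and add the $m$ terms $b_i(x)(Bz(y)-y)_i$. We obtain non-negative functions $f_j,\psi_j$ with
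\begin{equation}\label{eq:factor}
\rho-b(x)\cdot y=\sum_{j=1}^{R+m+1}f_j(x)\,\psi_j(y)\qquad\text{for all $x$ and all }y\in K .
\end{equation}
Drop the terms with $f_j=0$, and rescale so that $\max_xf_j(x)=1$. Since the left side is at most $\rho$, we have $\psi_j\le\rho$.

By Lemma~\ref{lem:blocks}, the expectation of $\sum_j(\E_x\nu f_j)_-$ is at most $3m^ch(2d)^he^{-r}=3h(2d)^h/m\le1/2$. By Claim~\ref{claim:good}, the probability that some $J_s$ is not good is at most $65/d<1/2$. So we can fix good $J_1,\dots,J_h$ for which $\sum_j(\E_x\nu f_j)_-\le1$.

Let $y_i$ be the multiplicity of $i$ in $J_1\times\dots\times J_h$, divided by $(8\ln d)^h$. Then $S(y)=\bigotimes_s\big(M_{J_s}/(8\ln d)\big)\le\I$, so $y\in K$. Moreover
\[
\E_x\big[\nu(x)\,b(x)\cdot y\big]=\prod_{s=1}^h\E_{x^s}\Big[\nu_{J_s}(x^s)\,\frac{(x^s)^TM_{J_s}x^s}{8d\ln d}\Big]\ge\lambda^h,\qquad\text{where }\ \lambda=\frac{k^2}{256\,r\ln d}.
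\]
Averaging~\eqref{eq:factor} against $\nu$ gives $\rho-\lambda^h\ge\sum_j\psi_j(y)\E_x\nu f_j\ge-\rho$. Hence $\rho\ge\lambda^h/2$, and
\[
\lambda=\frac k{2048(c+1)h\ln^2d}=\Omega\Big(\frac{d^{1/5}}{h^{6/5}\ln^{11/5}d}\Big).
\]
For $h=1$ this is the first part. In the second part $\lambda\ge2d^{1/5-\delta}$ for large $d$, so $\rho\ge n^{1/5-\delta}$. Also $\ln m\le r\le d\le(h+1)^{2/\delta}\le\ln^{2/\delta}n$.
\end{proof}

\appendix

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
By changing the signs of coordinates we may assume $g=\one$. Let $W=\langle\one,x\rangle$, and recall that $4k\le d$. Counting the terms of $W^{2k}$ in which $k$ distinct coordinates each occur twice,
\[
\E W^{2k}\ge(2k-1)!!\cdot d(d-1)\cdots(d-k+1)\ge k!\,(3d/4)^k\ge(kd/4)^k .
\]
By Jensen's inequality, $\E W^{2k+2}/\E W^{2k}\ge(\E W^{2k})^{1/k}\ge kd/4$. This is the first assertion.

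For $|U|=j$ we have $\E\big[e^{\theta W}\prod_{\xi\in U}x_\xi\big]=\sinh^j\theta\,\cosh^{d-j}\theta$. Let $\pi_j\ge0$ be the coefficient of $\theta^{2k}$ in this series. Then $\mu_j=\pi_j/\pi_0$, and $\pi_j=0$ if $j$ is odd or $j>2k$. Write $\succeq$ for comparison of power series coefficient by coefficient. Since $\theta\cosh\theta\succeq\sinh\theta$, for $j\le2k-2$ we have
\begin{align*}
\theta\,\frac{\mathrm d}{\mathrm d\theta}\big(\sinh^j\theta\,\cosh^{d-j}\theta\big)
&\succeq(d-j)\,\theta\sinh^{j+1}\theta\,\cosh^{d-j-1}\theta\\
&\succeq(d-j)\sinh^{j+2}\theta\,\cosh^{d-j-2}\theta .
\end{align*}
Comparing coefficients of $\theta^{2k}$ gives $2k\,\pi_j\ge(d-j)\pi_{j+2}\ge(d/2)\pi_{j+2}$. Hence $\mu_{j+2}\le(4k/d)\mu_j$, and the bound on $\mu_j$ follows by induction.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:good}]
Write $M=M_J$. By Fact~\ref{fact:chernoff}, $\norm M\le8\ln d$ except with probability $d^{-7}$.

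By Lemma~\ref{lem:tilt}, $\E_x\chi_g(x)\,xx^T=\I+\mu_2(gg^T-\I)$. The first assertion of that lemma therefore reads $d+d(d-1)\mu_2\ge kd/4$. As $k\ge8$, this gives $\mu_2\ge k/(8d)$. Next,
\[
\E_x\nu_J(x)\,xx^T=\I+\frac{k\mu_2d}{2r}(M-\I).
\]
Since $\tr M=d$, we get
\[
\E_x\Big[\nu_J(x)\,\frac{x^TMx}d\Big]=1+\frac{k\mu_2}{2r}\,Y,\qquad\text{where }\ Y=\tr M^2-d=2\sum_{l<l'}\frac{\langle g_l,g_{l'}\rangle^2}{d^2}.
\]
This is at least $k^2/(32r)$ whenever $Y\ge d/2$.

Each term $\langle g_l,g_{l'}\rangle^2/d^2$ has mean $1/d$ conditioned on either of its two vectors, so distinct terms are uncorrelated. By four-wise independence, each has variance at most $2/d^2$. Hence $\E Y=d-1$ and $\operatorname{Var}Y\le4$. Chebyshev's inequality gives $\Pr[Y<d/2]\le4/(d/2-1)^2\le64/d^2$. The two failure probabilities add up to at most $65/d^2$.
\end{proof}

\end{document}
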